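# On the Attainable Spectra of the Generalized Shift-HSS Splitting Method for Nonsingular Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized shift-HSS splitting, Saddle point problem, Inverse eigenvalue problem, Lower bound, Pole assignment.

**Abstract.** We determine all possible spectra of the generalized shift-HSS (GSFHSS) iteration matrix for real saddle point systems with a positive definite (1,1)-block of order $n\ge2$ and $1\le m\le n$ independent constraints. No bound is imposed on the skew-symmetric part or on the constraint block. For any fixed positive parameters, a list of $n+m$ numbers closed under conjugation occurs exactly when it avoids $\pm1$ and its Cayley transforms have a positive sum, a positive product and, if $m=n$, a positive sum of reciprocals. Requiring the HSS contraction bound to be less than $\delta$ only confines the sum to an explicit interval. We deduce a sharp lower bound for the convergence factor, which tends to $m/(2n+m)$ as $\delta\to0$. We also show that, however small $\delta>0$ is, all but one or two eigenvalues can lie outside the unit disc.

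## Introduction

This paper concerns linear systems

$$
K\mathbf x=\mathbf b,\qquad K=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},\tag{1}
$$

in which $A\in\mathbb R^{n\times n}$ has positive definite symmetric part $H$ and skew-symmetric part $S$, and $B\in\mathbb R^{n\times m}$ has rank $m$. Throughout, $n\ge2$ and $1\le m\le n$, and a *system* means such a pair of blocks $A,B$. The survey [1] describes how these systems arise in fluid mechanics and optimization.

Bai, Golub and Ng [2] bounded the convergence factor of the HSS iteration for $A$ by

$$
\sigma=\|(\alpha I-H)(\alpha I+H)^{-1}\|_2<1 .
$$

The shift-splitting of Bai, Yin and Su [3] was carried over to saddle point problems in [4,5]. It converges unconditionally, and eigenvalue inclusion regions were obtained in [6]. Huang and Su [7] combined the two splittings in the GSFHSS method. They showed that an eigenvalue of its iteration matrix has modulus at most $\sigma$ if the first block of its eigenvector lies in $\ker B^T$. For the other eigenvalues, they gave a sufficient convergence condition in terms of Rayleigh quotients of $A$, $HS$ and $BB^T$ at the eigenvectors. The method and its preconditioner were studied further in [8].

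We ask how much can be proved without information on the eigenvectors. Theorem 2.1 gives the complete answer when only $n,m$, the parameters and a bound $\sigma<\delta$ are known. Theorem 2.2 shows that knowing the spectra of the HSS matrix and of the Schur complement, when these are real and simple, generically yields only two identities (three if $m=n$). The systems that we construct have large skew-symmetric parts, and we make no claim about particular discretizations.

To our knowledge, this inverse problem has not been treated before. The closest classical result is that of Farahat and Ledermann [9]: a nonderogatory matrix can be bordered so as to have any characteristic polynomial. Their bordering row and column are independent, whereas in (1) both come from the same $B$. Lemma 2.5 below adapts the idea of pole assignment by a rank-one change [10,11]. The idea of perturbing a degenerate solution into a structured one is also known; see, for example, [12]. The main new step is Lemma 2.4, which removes the symmetry and definiteness constraints from the problem.

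## On the Spectra of the GSFHSS Iteration Matrix

Fix $\alpha,\beta>0$, and put $W=\alpha I+\alpha^{-1}HS$ and $\Omega=\operatorname{diag}(W,\beta I_m)$. The GSFHSS splitting is $K=M-N$, where

$$
2M=\Omega+K=\begin{pmatrix}\frac1\alpha(\alpha I+H)(\alpha I+S)&B\\-B^T&\beta I_m\end{pmatrix},\qquad 2N=\Omega-K. \tag{2}
$$

When $M$ is nonsingular, the iteration matrix is $\tau=M^{-1}N$. The HSS iteration matrix and the scaled Schur complement are

$$
T=(W+A)^{-1}(W-A),\qquad \Sigma=\beta^{-1}B^TA^{-1}B .
$$

We call $(WA^{-1},\ \beta^{-1}BB^TA^{-1})$ the *associated pair* of the system. For any pair $(F,R)$ of $n\times n$ matrices with $F$ nonsingular, write

$$
\chi_{F,R}(z)=\frac{z^{m-n}\det(z^2F-zI+R)}{\det F}. \tag{3}
$$

This function is invariant under simultaneous similarity of $F$ and $R$.

The Cayley transform $\varphi(z)=(1-z)/(1+z)$ is an involution. It satisfies $\varphi(1/z)=-\varphi(z)$ and $\operatorname{Re}\varphi(z)=(1-|z|^2)/|1+z|^2$. In particular,

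$$
\varphi(\varrho)\le\operatorname{Re}\varphi(z)\le1/\varphi(\varrho)\qquad\text{for }|z|\le\varrho<1. \tag{4}
$$

Eigenvalues are listed with algebraic multiplicity. A left eigenvector of $X$ is a nonzero complex vector $w$ with $w^TX=\mu w^T$. We begin with two known facts.

**Lemma 2.1** ([2]). For every system, $\rho(T)\le\sigma<1$.

**Lemma 2.2** (Lyapunov's theorem and the Hautus test; see [13]). Let all eigenvalues of the real matrix $X$ have positive real parts. For real symmetric $Z$, the equation $XC+CX^T=2Z$ has a unique solution $C$, which is symmetric and linear in $Z$. This solution is positive definite if $Z$ is positive definite. It is also positive definite if $Z=uu^T$, where $u$ is real and $w^Tu\ne0$ for every left eigenvector $w$ of $X$.

**Lemma 2.3.** Let a system have associated pair $(F,R)$. Let $\theta_1,\dots,\theta_n$ and $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $T$ and $\Sigma$.

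(i) $W$ is nonsingular, the eigenvalues of $F^{-1}$ are the $\varphi(\theta_i)$, and the nonzero eigenvalues of $R$ are the $\gamma_k$. All the $\varphi(\theta_i)$ and $\gamma_k$ have positive real parts.

(ii) The matrix $G=\Omega^{-1}K$ has characteristic polynomial $\chi_{F,R}$. Its eigenvalues $\nu_1,\dots,\nu_{n+m}$ satisfy

$$
\sum_j\nu_j=\sum_i\varphi(\theta_i),\qquad
\prod_j\nu_j=\prod_i\varphi(\theta_i)\prod_k\gamma_k,\qquad
\text{and, if }m=n,\quad\sum_j\frac1{\nu_j}=\sum_k\frac1{\gamma_k}. \tag{5}
$$

(iii) $M$ is nonsingular if and only if no $\nu_j$ equals $-1$. In that case the eigenvalues of $\tau$ are the $\varphi(\nu_j)$.

**Proof.** By Lemma 2.1, $I+T=2(W+A)^{-1}W$ is nonsingular, and then $W^{-1}A=(I+T)^{-1}(I-T)$. This matrix is similar to $F^{-1}$. The symmetric part $\beta^{-1}B^TA^{-T}HA^{-1}B$ of $\Sigma$ is positive definite. The matrices $R$ and $\Sigma$ are the products of $B$ and $\beta^{-1}B^TA^{-1}$ in the two orders. This proves (i).

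Block elimination gives

$$
\det(z\Omega-K)=\beta^mz^{m-n}\det(z^2W-zA+\beta^{-1}BB^T),
$$

and division by $\det\Omega$ yields (3). The first two identities in (5) follow from $\operatorname{tr}G=\operatorname{tr}W^{-1}A$ and $\det G=\det(W^{-1}A)\det\Sigma$. If $m=n$, the logarithmic derivative of (3) at zero gives $\operatorname{tr}G^{-1}=\operatorname{tr}R^{-1}$. Finally, (iii) follows from $2M=\Omega(I+G)$ and $2N=\Omega(I-G)$. □

**Lemma 2.4.** Let $F,R\in\mathbb R^{n\times n}$. Suppose that $F$ has distinct positive eigenvalues $f_1,\dots,f_n$, and that $R$ has rank $m$ and has $m$ eigenvalues with positive real parts. Suppose also that some real eigenvector $v$ of $F$ satisfies

(a) $w^Tv\neq0$ for every left eigenvector $w$ of $R$ belonging to a nonzero eigenvalue;

(b) $v\notin\operatorname{range}R$, if $m<n$.

Then, for every $\eta>0$, there is a system with $A\neq A^T$ and $\sigma<\max_i|\varphi(f_i)|+\eta$ whose associated pair is simultaneously similar to $(F,R)$.

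**Proof.** We may take $\alpha=\beta=1$, since the general case follows on replacing $A,B$ by $\alpha A,\sqrt{\alpha\beta}\,B$. Number the eigenvalues so that $Fv=f_1v$.

*Step 1: a linear map.* If $m<n$, the zero eigenvalue of $R$ is semisimple. After a real similarity we may therefore assume that $R=\operatorname{diag}(\Gamma,0)$, with $\Gamma$ nonsingular of order $m$. Split $v$ accordingly into $v'$ and $v''$. When $m=n$, all second blocks below are absent.

By (b), $v''\neq0$. Choose a real skew-symmetric $J$ of order $n-m$ that is nonsingular if $n-m$ is even and has kernel $\operatorname{span}\{v''\}$ if $n-m$ is odd. For symmetric $Z=(Z_{ij})_{i,j=1}^2$, let $C(Z)$ solve $\Gamma^{-1}C+C\Gamma^{-T}=2Z_{11}$, and set

$$
\mathcal L(Z)=\begin{pmatrix}\Gamma^{-1}C(Z)&0\\2Z_{21}&Z_{22}+(\operatorname{tr}Z)J\end{pmatrix}.
$$

The map $\mathcal L$ is linear, the symmetric part of $\mathcal L(Z)$ is $Z$, and $R\mathcal L(Z)=\operatorname{diag}(C(Z),0)$.

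Moreover, $\mathcal L(vv^T)$ is nonsingular. Its first diagonal block is nonsingular by (a) and Lemma 2.2. If its second diagonal block annihilates a real vector $u$, multiplication by $u^T$ gives $u^Tv''=0$. Then $Ju=0$, and so $u=0$.

*Step 2: a degenerate solution.* On a small closed ball $\mathcal U\subset\mathbb R^{n\times n}$ centred at $F$, we can write

$$
X=V\operatorname{diag}(\xi,D)V^{-1}\qquad(X\in\mathcal U).
$$

Here $V$ is real, $\xi>0$, $D$ is positive diagonal, all three are continuous in $X$, and $Ve_1=v$ at $X=F$. Put $\mathcal L_X(Z)=V^{-1}\mathcal L(VZV^T)V^{-T}$. Its symmetric part is $Z$. By Step 1 and Lemma 2.2,

$$
(V^{-1}RV)\,\mathcal L_X(Z)\ \text{ is symmetric positive semidefinite of rank }m \tag{6}
$$

whenever $Z$ is positive definite.

Shrink $\mathcal U$ so that $Y=\mathcal L_X(e_1e_1^T)$ is nonsingular on it, and let $(\omega,c^T)$ be the first row of $Y^{-1}$. With $u=Y^{-1}e_1$ we have

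$$
\omega=u^TYu=(e_1^Tu)^2=\omega^2 .
$$

By continuity, $\omega$ is identically $0$ or identically $1$ on $\mathcal U$. Take $h=\xi$ in the first case and $h=1/\xi$ in the second, and let $q=(h-h^{-1})c$. For $\varepsilon\ge0$ define

$$
E_\varepsilon=\begin{pmatrix}1&0\\0&\varepsilon I\end{pmatrix},\quad
H_\varepsilon=\begin{pmatrix}h&q^T\\\varepsilon q&D\end{pmatrix},\quad
A_\varepsilon=\mathcal L_X(H_\varepsilon E_\varepsilon),\quad
S_\varepsilon=A_\varepsilon-H_\varepsilon E_\varepsilon .
$$

The product $H_\varepsilon E_\varepsilon$ is symmetric, so $A_\varepsilon$ is well defined and $S_\varepsilon$ is skew-symmetric. Since $A_0=hY$, compactness shows that $A_\varepsilon$ is nonsingular on $\mathcal U$ for all small $\varepsilon$. Set

$$
F_\varepsilon=(E_\varepsilon+H_\varepsilon S_\varepsilon)A_\varepsilon^{-1}
=H_\varepsilon+(I-H_\varepsilon^2)E_\varepsilon A_\varepsilon^{-1}.
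$$

Because $H_0e_1=he_1$, the choices of $h$ and $q$ give

$$
F_0=H_0+(h^{-1}-h)\,e_1(\omega,c^T)=\operatorname{diag}(\xi,D).
$$

*Step 3: an exact solution.* The continuous maps $\Phi_\varepsilon(X)=VF_\varepsilon V^{-1}$ therefore converge to the identity uniformly on $\mathcal U$ as $\varepsilon\to0$. For small $\varepsilon>0$, the map $X\mapsto F+X-\Phi_\varepsilon(X)$ sends $\mathcal U$ into itself. Brouwer's fixed point theorem gives $X_\varepsilon\in\mathcal U$ with $\Phi_\varepsilon(X_\varepsilon)=F$, and $X_\varepsilon\to F$ as $\varepsilon\to0$.

Evaluate everything at $X_\varepsilon$, and put $P=E_\varepsilon^{-1/2}$ and $A=PA_\varepsilon P$. The symmetric and skew-symmetric parts of $A$ are

$$
H=PH_\varepsilon P^{-1}=\begin{pmatrix}h&\sqrt\varepsilon\,q^T\\\sqrt\varepsilon\,q&D\end{pmatrix},\qquad S=PS_\varepsilon P .
$$

The eigenvalues of $H$ tend to $f_1^{\pm1},f_2,\dots,f_n$. Hence, for small $\varepsilon$, the matrix $H$ is positive definite and $\sigma$ satisfies the stated bound. Also $S\ne0$, because $A_0$ is nonsingular while its symmetric part has rank $1<n$.

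The matrix $H_\varepsilon E_\varepsilon=P^{-1}HP^{-1}$ is positive definite. By (6), we can write $PV^{-1}RVA_\varepsilon P=BB^T$ with $B\in\mathbb R^{n\times m}$ of rank $m$. Since $I+HS=P(E_\varepsilon+H_\varepsilon S_\varepsilon)P$, we obtain

$$
(I+HS)A^{-1}=(PV^{-1})F(PV^{-1})^{-1},\qquad BB^TA^{-1}=(PV^{-1})R(PV^{-1})^{-1}.
$$

This is the required similarity. □

We next construct pairs with prescribed $\chi_{F,R}$. Put $r=\max\{2,n-m+1\}$, and choose the following data:

- positive numbers $f_1,\dots,f_n$;
- positive numbers $s_{r+1},\dots,s_n$, together with $s_2=\dots=s_r=0$;
- a number $a>0$, and a number $b$ with $b=0$ if $m<n$ and $b>0$ if $m=n$.

For $x,y\in\mathbb R^n$ with $x_1=0$ and $y_1=\dots=y_r=0$, define

$$
\begin{aligned}
F&=\operatorname{diag}(f_1,\dots,f_n)+\sum_{j=2}^{n-1}e_{j+1}e_j^T+e_1x^T,\\
R&=\operatorname{diag}(Q,s_3,\dots,s_n)+e_1y^T,\qquad Q=\begin{pmatrix}a&-b\\1&0\end{pmatrix}.
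\end{aligned}\tag{7}
$$

Both matrices are block triangular, with spectra independent of $x$ and $y$. The eigenvalues of $F$ are the $f_i$. The matrix $R$ has exactly $m$ nonzero eigenvalues $\gamma_k$, all with positive real parts. Its rank is $m$, since columns $2,\dots,n-m+1$ vanish when $m<n$.

Let $\mathcal P$ be the set of real monic polynomials of degree $n+m$ whose zeros satisfy (5) with these $\gamma_k$ and with $\varphi(\theta_i)=1/f_i$. It is an affine space, because (5) fixes precisely the coefficients of $z^{n+m-1}$ and $z^0$ and, if $m=n$, that of $z$.

**Lemma 2.5.** The map $(x,y)\mapsto\chi_{F,R}$ is an affine bijection onto $\mathcal P$. For fixed $p$, the solution of $\chi_{F,R}=p$ depends continuously on the data, as long as $p\in\mathcal P$.

**Proof.** Put $g_1=f_1z^2-z+a$ and $g_j=f_jz^2-z+s_j$ for $j\ge2$. Expansion along the first row gives

$$
\det(z^2F-zI+R)=(g_1g_2+b)\prod_{k\ge3}g_k+\sum_{j=2}^n(-1)^{j+1}(x_jz^2+y_j)z^{2j-4}\prod_{k>j}g_k. \tag{8}
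$$

Consider first $x=y=0$. Then $\chi_{F,R}$ is a monic polynomial of degree $n+m$ whose zeros have sum $\sum 1/f_i$. Their product is $a\prod_{j>r}s_j/\prod f_i$ if $m<n$, and $b\prod_{j>r}s_j/\prod f_i$ if $m=n$. In the latter case their reciprocals have sum $a/b+\sum_{j>2}1/s_j$. So this polynomial belongs to $\mathcal P$.

It remains to show that the sum in (8), which is linear in $(x,y)$, maps bijectively onto
$$\mathcal V=\operatorname{span}\{z^r,\dots,z^{2n-2}\}.$$
Each term has degree at most $2n-2$. The $j$th term is divisible by $z^{2j-2}z^{r-j}$ if $j\le r$, and by $z^{2r-2}$ if $j>r$. Hence every term lies in $\mathcal V$. The number of unknowns is $(n-1)+(n-r)=\dim\mathcal V$, so it suffices to prove injectivity.

Suppose that the sum vanishes, and let $j$ be the largest index with $(x_j,y_j)\neq(0,0)$. Dividing by $\prod_{k>j}g_k$, we see that $g_j$ divides $(x_jz^2+y_j)z^{2j-4}$. If $j\le r$, then $y_j=0$, and evaluation at $z=1/f_j$ gives $x_j=0$, a contradiction. If $j>r$, then $g_j(0)\ne0$, so $g_j$ divides $x_jz^2+y_j$. This is impossible because $g_j$ has a nonzero linear term.

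Continuity follows from Cramer's rule. □

**Lemma 2.6.** Suppose that the $f_i$ are distinct, and that $s_{r+1},\dots,s_n$ are distinct and are not eigenvalues of $Q$. For each eigenvalue $\mu$ of $Q$, put

$$
w(\mu)=e_1+(\mu-a)e_2+\sum_{j>r}\frac{y_j}{\mu-s_j}\,e_j .
$$

The pair (7) satisfies the hypotheses of Lemma 2.4 in each of the following cases:

(i) $r=n$, that is, $m=1$ or $n=2$;

(ii) a real eigenvector $v$ of $F$ for $f_2$ has $w(\mu)^Tv\ne0$ for each eigenvalue $\mu$ of $Q$.

**Proof.** Using $\mu^2-a\mu+b=0$, one checks that $w(\mu)^TR=\mu w(\mu)^T$. If $\mu\ne0$, a left eigenvector for $\mu$ is determined by its first entry, so it is a multiple of $w(\mu)$. The other nonzero eigenvalues of $R$ are the simple eigenvalues $s_j$ with $j>r$, whose left eigenvectors are the multiples of $e_j$. If $m<n$, then $0$ is an eigenvalue of $Q$, and $w(0)^T$ annihilates the range of $R$. Thus (a) and (b) hold whenever all $w(\mu)^Tv$ are nonzero and $v_j\neq0$ for all $j>r$.

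In case (i), take the eigenvector $v=e_1$. In case (ii), the equation $Fv=f_2v$ gives $v_{j-1}=(f_2-f_j)v_j$ for $j\ge3$. Hence $v_2,\dots,v_n$ are either all zero or all nonzero. The first possibility is excluded by $f_1\ne f_2$. □

**Theorem 2.1.** Let $n\ge2$, $1\le m\le n$, $\alpha,\beta>0$ and $0<\delta\le1$. Let the list $\lambda_1,\dots,\lambda_{n+m}\in\mathbb C$ be closed under conjugation. There is a system with $\sigma<\delta$ and nonsingular $M$ whose iteration matrix $\tau$ has these eigenvalues if and only if every $\lambda_j\ne\pm1$ and

$$
n\,\frac{1-\delta}{1+\delta}<\sum_j\frac{1-\lambda_j}{1+\lambda_j}<n\,\frac{1+\delta}{1-\delta}, \tag{9}
$$

$$
\prod_j\frac{1-\lambda_j}{1+\lambda_j}>0,\qquad\text{and, if }m=n,\quad\sum_j\frac{1+\lambda_j}{1-\lambda_j}>0. \tag{10}
$$

For $\delta=1$ the restriction on $\sigma$ is vacuous, and the upper bound in (9) is read as $+\infty$.

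**Proof.** *Necessity.* By Lemma 2.3, $\lambda_j=\varphi(\nu_j)$ with $\nu_j\ne0,-1$, so $\lambda_j\ne\pm1$. Inequality (9) follows from the first identity in (5), Lemma 2.1 and (4). The lists $\varphi(\theta_i)$ and $\gamma_k$ are closed under conjugation and lie in the open right half-plane, so the other identities in (5) give (10).

*Sufficiency.* Put $\nu_j=\varphi(\lambda_j)$ and $p(z)=\prod_j(z-\nu_j)$. This polynomial is real, and $p(0)p(-1)\ne0$. Let

$$
t=\sum_j\nu_j,\qquad d=\prod_j\nu_j,\qquad f=n/t .
$$

By (9), $f>0$ and $|\varphi(f)|<\delta$. In view of Lemmas 2.3 and 2.4, it is enough to find a pair (7) with $\chi_{F,R}=p$ that satisfies the hypotheses of Lemma 2.4 and has all $f_i$ sufficiently close to $f$.

Given positive $f_i$ with $\sum1/f_i=t$ and positive $s_{r+1},\dots,s_n$, write $\kappa=d\prod_if_i/\prod_{j>r}s_j$ and set

$$
(a,b)=\begin{cases}(\kappa,\,0),&m<n,\\[2pt]
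\Big(\kappa\big(\sum_j\nu_j^{-1}-\sum_{j>2}s_j^{-1}\big),\ \kappa\Big),&m=n.\end{cases}\tag{11}
$$

By (10), $\kappa>0$, and $a>0$ once $s_{r+1},\dots,s_n$ are large. With these data $p\in\mathcal P$, so Lemma 2.5 supplies $x$ and $y$. If $r=n$, we choose distinct $f_i$ near $f$ and finish by Lemma 2.6(i).

Now let $r<n$, so that $n\ge3$ and $m\ge2$. We first take $f_1=\dots=f_n=f$ and show that $x_n\neq0$ unless $s_n$ lies in a finite set depending only on $p$ and $f$. The zeros $\zeta$ and $1/f-\zeta$ of $g_n$ are nonzero. At either of them, (8) reduces to

$$
f^n\psi(z)=(-1)^{n+1}(x_nz^2+y_n),\qquad\text{where }\psi(z)=z^{4-n-m}p(z).
$$

Thus $x_n=0$ implies $\psi(\zeta)=\psi(1/f-\zeta)$. Since $n+m\ge5$ and $p(0)\ne0$, the rational function $\psi(z)-\psi(1/f-z)$ has a pole at zero. It therefore has only finitely many zeros, and each zero $\zeta$ determines $s_n=\zeta-f\zeta^2$. This proves the assertion.

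By (11), $a$ and $b$ tend to zero as $s_{r+1},\dots,s_n\to\infty$. We can therefore fix distinct values of these $s_j$ such that $a>0$, such that each of them exceeds $\rho(Q)$, and such that $x_n\ne0$. Then

$$
(F-fI)e_j=e_{j+1}+x_je_1\quad(2\le j<n),\qquad(F-fI)e_n=x_ne_1 .
$$

These $n-1$ vectors are independent, so $\ker(F-fI)=\operatorname{span}\{e_1\}$.

Keep the $s_j$ fixed, and let distinct $f_i$ with $\sum1/f_i=t$ tend to $f$. By (11) and Lemma 2.5, the corresponding pairs converge to the pair just constructed. Every limit point of the real unit eigenvectors $v$ for $f_2$ is therefore $\pm e_1$. The vectors $w(\mu)$ remain bounded and have first entry $1$, so $|w(\mu)^Tv|\to1$. Hence Lemma 2.6(ii) applies when the $f_i$ are close enough to $f$. □

The same construction allows the spectra of $T$ and $\Sigma$ to be prescribed as well.

**Theorem 2.2.** Let $n\ge2$, $1\le m\le n$ and $\alpha,\beta,\eta>0$. Prescribe distinct $\theta_1,\dots,\theta_n\in(-1,1)$ and distinct $\gamma_1,\dots,\gamma_m>0$. Let $\mathcal P$ be the affine space of real monic polynomials of degree $n+m$ whose zeros satisfy (5). There is a union $\mathcal E$ of at most two affine hyperplanes of $\mathcal P$, empty if $m=1$ or $n=2$, with the following property.

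For every $p\in\mathcal P\setminus\mathcal E$, there is a system with $\sigma<\max_i|\theta_i|+\eta$ for which $T$ has the eigenvalues $\theta_i$, $\Sigma$ has the eigenvalues $\gamma_k$, and $G$ has characteristic polynomial $p$. If $p(-1)\ne0$, the eigenvalues of $\tau$ are the Cayley transforms of the zeros of $p$.

**Proof.** In (7), take $f_i=1/\varphi(\theta_i)$, so that $|\varphi(f_i)|=|\theta_i|$. Give $Q$ the eigenvalues $\gamma_1,0$ if $m<n$, and $\gamma_1,\gamma_2$ if $m=n$. Use the remaining $\gamma_k$ as $s_{r+1},\dots,s_n$. By Lemma 2.5, $(x,y)$ are affine coordinates on $\mathcal P$. If $r=n$, Lemma 2.6(i) applies for all $(x,y)$.

Otherwise, normalize the eigenvector of $F$ for $f_2$ by $v_2=1$. Then $v_2,\dots,v_n$ do not depend on $(x,y)$, and

$$
v_1=\frac1{f_2-f_1}\sum_{j\ge2}x_jv_j .
$$

Each of the two numbers $w(\mu)^Tv$ is thus a real affine function of $(x,y)$ in which $x_2$ has a nonzero coefficient. Let $\mathcal E$ be the union of their zero sets. Outside $\mathcal E$, Lemma 2.6(ii) applies. In both cases, Lemmas 2.4 and 2.3 give the required system. □

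We now draw two consequences of Theorem 2.1 for convergence. In both, $n,m,\alpha,\beta$ are fixed, and only systems with nonsingular $M$ are considered.

**Corollary 2.1.** Every system satisfies

$$
\rho(\tau)\ge L(\sigma),\qquad\text{where }L(\sigma)=\frac{m-(2n+m)\sigma}{2n+m-m\sigma}. \tag{12}
$$

For $0<\delta\le1$, the infimum of $\rho(\tau)$ over the systems with $\sigma<\delta$ equals $\max\{0,L(\delta)\}$. One of these systems has a nilpotent iteration matrix if and only if $\delta>m/(2n+m)$.

**Proof.** The function $L$ is decreasing on $[0,1]$ and less than $1$, so for (12) we may assume that $\rho=\rho(\tau)<1$. By (4), (5) and Lemma 2.1,

$$
(n+m)\varphi(\rho)\le\operatorname{tr}G\le n/\varphi(\sigma).
$$

Solving for $\rho$ gives (12).

For sharpness, take all $\lambda_j$ equal to some $\lambda\in[0,1)$. Then (10) holds, and (9) becomes $n\varphi(\delta)<(n+m)\varphi(\lambda)<n/\varphi(\delta)$. If $L(\delta)\ge0$, this holds for all $\lambda$ slightly larger than $L(\delta)$. It holds for $\lambda=0$ exactly when $\delta>m/(2n+m)$, that is, when $L(\delta)<0$. □

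**Corollary 2.2.** The matrix $\tau$ always has at least one eigenvalue of modulus less than $1$, and an even number of eigenvalues of modulus greater than $1$.

Conversely, let $0<\delta\le1$ and $2k<n+m$. Prescribe any list of $2k$ numbers of modulus greater than $1$ that is closed under conjugation. For some system with $\sigma<\delta$, these numbers are eigenvalues of $\tau$ and all its other eigenvalues lie in $(-1,1)$.

**Proof.** By (9), some $\varphi(\lambda_j)$ has positive real part, and then $|\lambda_j|<1$. By (10), the number of real eigenvalues of modulus greater than $1$ is even. Nonreal eigenvalues occur in pairs.

For the converse, the Cayley transforms of the prescribed numbers have a nonpositive sum and a positive product. Add $n+m-2k\ge1$ positive numbers so that the total sum is $n$. If $m=n$, at least two numbers are added, and we take one of them so small that the sum of all reciprocals is positive. Theorem 2.1 applies to the Cayley transform of the resulting list. □

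**Remark 2.1.** If $H=\alpha I$ exactly, then $W=A$, and the characteristic polynomial of $G$ is $(z-1)^{n-m}\det((z^2-z)I+\Sigma)$. For $m=1$, the iteration then always converges and has $n-1$ zero eigenvalues. By Corollary 2.2, any positive tolerance on $H-\alpha I$ allows $2\lfloor n/2\rfloor$ of the $n+1$ eigenvalues to be arbitrarily large. Thus the eigenvector condition in [7, Theorem 2.1] cannot be replaced by a condition $\sigma<\delta$, even for one constraint and even if $\delta>0$ depends on $n$, $\alpha$ and $\beta$.

**Example 2.1.** The nonsingularity of $M$ is not automatic either. Let $\alpha=\beta=1$, $0<\eta<1$, $c>0$, and

$$
H=\begin{pmatrix}1&-\eta\\-\eta&1\end{pmatrix},\qquad
S=\frac3\eta\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
B=\begin{pmatrix}\sqrt c\\0\end{pmatrix}.
$$

Then $\sigma=\eta/(2-\eta)$. The (2,2) entry of $(I+H)(I+S)$ is $-1$, so

$$
\det(2M)=\det\big((I+H)(I+S)+BB^T\big)=(4-\eta^2)(1+9\eta^{-2})-c .
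$$

Hence $M$ is singular at $c=(4-\eta^2)(1+9\eta^{-2})$. As $c$ approaches this value, an eigenvalue of $G$ tends to $-1$, and so $\rho(\tau)\to\infty$.
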